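# From Retention to Forgetting: The Late Phase of Weak-to-Strong Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oh, Song and Yun (2025) analyzed a two-layer ReLU CNN trained by gradient descent on labels from a linear CNN. They characterized the converged student when pseudo-labeled data are scarce and an early-stopped student when they are abundant. Intermediate sample sizes were not covered, and the effect of longer training on abundant data was left open. We address both through one quantity, the *exposure*, which is the smaller of a normalized sample size and a normalized training time. Below an exposure threshold, we prove a test error bound that recovers both earlier upper bounds and extends benign overfitting beyond the data-scarce regime. Above a second threshold, we prove that the student learns a systematic mistake of its teacher and keeps it for the rest of training. Its test error is then at least half of the teacher's, up to a vanishing term. For fixed data proportions and a fixed ratio of signal strengths, the two thresholds agree up to constants.

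## 1 Introduction

A model trained on the predictions of a weaker model can be more accurate than its supervisor. Burns et al. (2024) named this effect *weak-to-strong generalization*. They also observed that the gain can shrink during training as the student imitates its teacher's errors.

The effect is best understood when the trainable part of the student is linear. Medvedev et al. (2025) and Oliveira and Paquette (2026) study the role of the stopping time in random feature models. Zeinalpour and Najafi (2026) find critical pseudo-sample sizes in ridgeless regression. Moniri and Hassani (2025) and Awano and Suzuki (2026) allow feature learning, for students with pretrained knowledge.

The closest work is Oh, Song and Yun (2025), which we abbreviate OSY. Building on the easy and hard patterns of Shin et al. (2025), they train a randomly initialized ReLU CNN on labels from a linear CNN. Their Theorem 3.4 separates benign from harmful overfitting when data are scarce. Their Theorem 3.6 guarantees generalization at an early stopping time when data are abundant. In the latter regime they observe degradation under further training and give a heuristic explanation, but leave its proof open.

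For independent label noise, Han et al. (2025) prove late-phase degradation of a ReLU CNN. Their lower bound concerns a test distribution that reuses the training noise vectors, so it does not answer the question for fresh data. We therefore ask:

> *For which sample sizes and training times does a nonlinear student keep its advantage over its teacher?*

### 1.1 Summary of Contributions

We use the data distribution, architectures and algorithm of OSY without modification.

- We give one guarantee covering early stopping, the data-scarce regime, and larger samples (Theorem 1). For an accurate teacher, the largest sample size with guaranteed benign overfitting grows by a factor of order $(p_{\rm b}/p_{\rm h})\log T^*$, in the notation below. The harmful overfitting bound improves from $0.12\,p_{\rm h}$ to nearly $p_{\rm h}/4$.
- We show that, at the signal strengths of the data-abundant regime, a teacher trained by gradient descent typically mislabels an entire hard pattern in each class (Theorem 2).
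- We prove late-phase degradation on fresh data (Theorem 3). After an explicit time, the student reproduces this mistake at every iteration up to the training horizon.

Together, these results locate a second transition, at which additional pseudo-labels make the converged student worse (Corollary 4). They also show that the data-abundant condition of OSY does not by itself imply degradation.

## 2 Problem Setting

### 2.1 Data Distribution

Let $\mu_1,\mu_{-1},\nu_1,\nu_{-1}\in\mathbb R^d$ be orthogonal. The *easy signals* $\mu_y$ have common norm $\|\mu\|$, and the *hard signals* $\pm\nu_y$ have common norm $\|\nu\|$. Let $\Pi$ project onto the orthogonal complement of their span.

**Definition 1.** A sample $(X,y)\sim\mathcal D$ has a uniform label $y\in\{\pm1\}$ and three patches in random order. One patch is independent noise $\xi\sim\mathcal N(0,\sigma_p^2\Pi)$. The other two are

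- $(\mu_y,\mu_y)$ with probability $p_{\rm e}$ (*easy-only*);
- $(\mu_y,\pm\nu_y)$ with probability $p_{\rm b}$ (*both-signal*);
- $(\pm\nu_y,\pm\nu_y)$ with probability $p_{\rm h}$ (*hard-only*).

All signs are independent and uniform. We call the unordered pair of signals the *pattern* of the sample.

### 2.2 Neural Network Architecture

The weak model is $f_{\rm wk}(w,X)=\sum_{x\in X}\langle w,x\rangle$. With $\sigma(u)=\max\{u,0\}$, the strong model is
$$f_{\rm st}(W,X)=\sum_{x\in X}\psi(x),\qquad \psi(x)=\frac1m\sum_{s=\pm1}\sum_{r=1}^m s\,\sigma(\langle w_{s,r},x\rangle).$$
A *teacher* is a weak model $w^*$ with $\Pi w^*\neq0$. By symmetry, it errs on half of the hard-only data. We write $q$ for its largest conditional error over patterns containing an easy signal. Its test error thus lies in $[p_{\rm h}/2,\,p_{\rm h}/2+q]$.

### 2.3 Training Scenario

Let $\ell(u)=\log(1+e^{-u})$. Weak model training runs gradient descent from zero, with step size $\eta_{\rm wk}$, on the average logistic loss of $n_{\rm wk}$ correctly labeled samples.

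The student receives $n$ fresh samples $(X_i,y_i)$ but sees only the labels $\hat y_i=\operatorname{sign}f_{\rm wk}(w^*,X_i)$. Starting from independent filters $w_{s,r}(0)\sim\mathcal N(0,\sigma_0^2I_d)$, it runs gradient descent with step size $\eta$ on
$$L(W)=\frac1n\sum_{i=1}^n\ell\big(\hat y_if_{\rm st}(W,X_i)\big).$$
We write $L(t)=L(W(t))$ and $\operatorname{Err}(t)=\mathbb P_{\mathcal D}[y f_{\rm st}(W(t),X)<0]$.

## 3 Provable Retention and Forgetting

Fix a training horizon $T^*\ge3$ and $\delta\in(0,1/2)$. Put
$$a_\mu=\frac{\|\mu\|^2}{\sigma_p^2d},\quad a_\nu=\frac{\|\nu\|^2}{\sigma_p^2d},\quad h=\frac{\eta\sigma_p^2d}{mn},\quad \kappa=1+na_\mu,\quad \iota=\log\frac{mn}{\delta}.$$
Here $1/h$ is the time scale of noise memorization. The *exposure* $\chi_t$ and an associated factor $\kappa_t$ are
$$\chi_t=\min\Big\{\frac{n}{\sigma_p^2d},\frac{\eta t}{m}\Big\},\qquad \kappa_t=1+\|\mu\|^2\chi_t .$$

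**Condition 1.** For a sufficiently large universal constant $C$:

- (C1) $d\ge Cn^2\iota(\log T^*)^2$.
- (C2) $m\ge C\iota$ and $n\min\{p_{\rm e},p_{\rm h}\}\ge C\iota$.
- (C3) $0<\alpha\le (C\kappa)^{-1}\min\{\sqrt{n/d},\,np_{\rm b}a_\nu\}$, where $\alpha=4\sigma_0\sqrt\iota\max\{\|\mu\|,\|\nu\|,\sigma_p\sqrt d\}$.
- (C4) $\kappa h\le1/C$.
- (C5) $\|\mu\|^2\ge Cp_{\rm b}\|\nu\|^2$ and $p_{\rm b}\ge Cp_{\rm h}$.

These conditions play the same roles as Condition 3.1 of OSY. Two points of comparison should be noted. First, their dimension condition is printed with the first power of $n$, but their proof uses $n\sqrt{\log(n/\delta)/d}\,\log T^*\lesssim1$ (their Appendix A.2.3). This is the quadratic scaling in (C1). Second, (C3) is more restrictive than their initialization condition because of the term $\sqrt{n/d}$. As in Kou et al. (2023), this term keeps the initial weights from dominating the test noise.

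### 3.1 Retention Regime

**Theorem 1 (Weak-to-Strong Training, Retention).** There are universal constants $c_0,K_0>0$ with the following property. Fix a teacher and assume Condition 1. With probability at least $1-\delta$, the statements below hold for every $t\in[1/(\kappa h),T^*]$ satisfying
$$(q+p_{\rm h}/p_{\rm b})\,\kappa_t\le c_0. \tag{1}$$

1. If $t\ge1/h$, then $L(t)\le K_0/(ht)$.
2. The test error satisfies
$$\operatorname{Err}(t)\le2(p_{\rm e}+p_{\rm b})\exp\Big(-\frac{n\|\mu\|^4}{K_0\kappa_t\sigma_p^4d}\Big)+2p_{\rm h}\exp\Big(-\frac{np_{\rm b}^2\|\nu\|^4}{K_0\kappa_t\sigma_p^4d}\Big). \tag{2}$$
3. It also satisfies
$$\operatorname{Err}(t)\ge p_{\rm h}\Bigg(\frac14-K_0\kappa_t\sqrt{\frac{np_{\rm b}^2\|\nu\|^4}{\sigma_p^4d}}\Bigg).$$

Appendix B contains the proof. The data-scarce regime of OSY requires $na_\mu\lesssim1/\log T^*$. There $\kappa_t\le2$, and Theorem 1 gives the conclusions of their Theorem 3.4 with a larger lower bound. At $t=\lceil1/(\kappa h)\rceil$ we have $\kappa_t\le3$, so (2) gives the test error bound of their Theorem 3.6 without assuming abundant data.

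When $q\le p_{\rm h}/p_{\rm b}$, condition (1) permits training to convergence whenever $na_\mu\lesssim p_{\rm b}/p_{\rm h}$. This range can enter the data-abundant regime of OSY, defined by $np_{\rm b}a_\nu\ge C\log T^*$. For example, fix $p_{\rm b}$ and $\|\mu\|/\|\nu\|$, and take $na_\nu\asymp\log T^*$ and $p_{\rm h}=(\log T^*)^{-2}$. As $T^*\to\infty$, overfitting is benign and no early stopping is needed.

### 3.2 Forgetting Regime

At larger exposure, we need to know which hard samples the teacher mislabels.

**Definition 2.** A teacher is *decisive* if, for both $y$,
$$|\langle w^*,\nu_y\rangle|\ge2\sigma_p\|\Pi w^*\|\sqrt\iota\qquad\text{and}\qquad y\langle w^*,\mu_y\rangle\ge2|\langle w^*,\nu_y\rangle|.$$

Replacing $\nu_y$ by $-\nu_y$ leaves $\mathcal D$ unchanged. For a decisive teacher we therefore orient $\nu_y$ so that $y\langle w^*,\nu_y\rangle>0$. On the *mixed* pattern $(\nu_y,-\nu_y)$, the teacher's prediction is a fair coin. On any other pattern, except with probability $e^{-2\iota}$, it predicts $-y$ if the pattern is $(-\nu_y,-\nu_y)$ and $y$ otherwise.

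**Theorem 2 (Weak Model Training).** Let $\iota_{\rm wk}=\log(n_{\rm wk}/\delta)$. Suppose $p_{\rm h}\le1/2$, $\|\mu\|^2\ge C\|\nu\|^2$, and
$$\frac{C\iota_{\rm wk}}{p_{\rm b}}\le n_{\rm wk}\le\frac1{Ca_\mu\log T^*},\qquad d\ge Cn_{\rm wk}^2\iota_{\rm wk}(\log T^*)^2,\qquad \eta_{\rm wk}\le\frac{n_{\rm wk}}{C\sigma_p^2d}.$$
For any fixed $T_{\rm wk}\in[1,T^*]$, the weak model after $T_{\rm wk}$ steps is a decisive teacher with probability at least
$$1-\delta-O\Bigg(\frac1{\sqrt{n_{\rm wk}p_{\rm b}}}+\frac{\sigma_p^2\sqrt{d\iota}}{\sqrt{p_{\rm b}}\,\|\nu\|^2}\Bigg). \tag{3}$$

Appendix C contains the proof. Write $\lambda=\log(2/p_{\rm h})$.

**Condition 2 (Forgetting Regime).** Condition 1 holds, $\|\mu\|^2\ge C\lambda\|\nu\|^2$, and $np_{\rm h}a_\nu\ge C\lambda$.

For fixed data proportions, the added requirements are, up to constants, the signal separation and data abundance assumed by OSY, without their factor $\log T^*$. Under Condition 2, the last term in (3) is $O(n\sqrt{\iota/d})$. Decisiveness is therefore the typical outcome of weak model training in this regime.

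**Theorem 3 (Weak-to-Strong Training, Forgetting).** Fix a decisive teacher and assume Condition 2. With probability at least $1-\delta$, the following hold for every $t$ with $m/(\eta p_{\rm h}\|\nu\|^2)\le t\le T^*$.

1. The training loss satisfies $\frac1t\sum_{\tau<t}L(\tau)=O\big(\log^2(1+\kappa ht)/(ht)\big)$.
2. For both $y$, the student predicts $y$ on the pattern $(\nu_y,\nu_y)$ and $-y$ on $(-\nu_y,-\nu_y)$, each with probability at least $1-\delta/n$ over fresh noise. In particular,
$$\operatorname{Err}(t)\ge(1-\delta/n)\,p_{\rm h}/4. \tag{4}$$

Appendix D contains the proof. Theorems 1 and 3 apply to the same training run.

**Corollary 4 (Exposure Threshold).** Assume Condition 1, $\|\mu\|^2\ge C\lambda\|\nu\|^2$, and a decisive teacher. With probability at least $1-2\delta$, for all $t\in[1/(\kappa h),T^*]$,
$$\chi_t\le\frac{c_0p_{\rm b}}{4p_{\rm h}\|\mu\|^2}\ \Longrightarrow\ (2),\qquad\qquad \chi_t\ge\frac{C\lambda}{p_{\rm h}\|\nu\|^2}\ \Longrightarrow\ (4).$$

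*Proof.* We have $q\le e^{-2\iota}\le p_{\rm h}$. In the first case, the left side of (1) is at most $2/C+c_0/2\le c_0$. The second case gives both Condition 2 and the time bound in Theorem 3. ∎

For example, fix admissible proportions and an admissible ratio $\|\mu\|/\|\nu\|$. Take $\sigma_p=1$, $\|\nu\|^2=d^{0.8}$, $n_{\rm wk}=d^{0.1}$ and $n=d^{u}$, with suitable polynomial $m,T^*$ and small $\sigma_0,\eta$. As $d\to\infty$, the converged student has vanishing error for $0<u<0.2$. For $0.2<u<0.5$, its error is at least $p_{\rm h}/4-o(1)$.

## 4 Key Theoretical Insights

This section is informal. The proofs are in the appendices.

**Retention without balanced gradients.** The data-scarce analysis of OSY follows Kou et al. (2023) in showing that all samples have comparable loss derivatives. This property is unavailable once $na_\mu\gtrsim1$. We instead compare *cumulative* derivatives between selected groups of samples. A flipped sample can receive about $\kappa_t$ times the weight of a correctly labeled both-signal sample. Condition (1) ensures that the correct labels still dominate in total.

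**Why the teacher is decisive.** The hard signals cancel in expectation, but a finite sample leaves an imbalance of order $\sqrt{n_{\rm wk}}$. When $\|\nu\|^2\gg\sigma_p^2\sqrt d$, this imbalance outweighs the test noise. We show that the learned coefficient of $\nu_y$ is increasing in the sign of each both-signal sample. The antichain argument of Erdős (1945) then gives anti-concentration.

**Why forgetting persists.** Once the easy signal fits the both-signal data, those data stop protecting the hard signal. Flipped samples then take over, as OSY anticipated. With a decisive teacher, every filter of class $y$ drifts toward $\nu_y$, and every opposite filter drifts toward $-\nu_y$. Whenever this alignment is close to being lost, the equal-sign samples restore it. They contribute two patches each, whereas a mixed sample opposes them with only one.

## 5 Conclusion

In this model, sample size and training time limit weak-to-strong generalization through their normalized minimum. Keeping either one small preserves the hard signal, while increasing both makes the student inherit a systematic error.

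**Limitation and Future Work.** Theorem 3 shows that at least half of the teacher's error returns. It does not determine the predictions on mixed patterns, so it does not show that the error reaches the teacher's full level. The thresholds in Corollary 4 differ by a factor of order $\lambda\|\mu\|^2/(p_{\rm b}\|\nu\|^2)$, which need not be bounded when these parameters vary. Our proofs also require $d\gtrsim n^2$, which excludes the sample sizes in the synthetic experiments of OSY.

## References

- R. Awano and T. Suzuki. The mechanism of weak-to-strong generalization: Feature elicitation from latent knowledge. arXiv:2605.12908, 2026.
- C. Burns et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. ICML, 2024.
- Y. Cao, Z. Chen, M. Belkin, and Q. Gu. Benign overfitting in two-layer convolutional neural networks. NeurIPS, 2022.
- P. Erdős. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. 51, 1945.
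- A. Han et al. On the role of label noise in the feature learning process. ICML, 2025.
- Y. Kou, Z. Chen, Y. Chen, and Q. Gu. Benign overfitting for two-layer ReLU convolutional neural networks. ICML, 2023.
- M. Medvedev et al. Weak-to-strong generalization even in random feature networks, provably. ICML, 2025.
- X. Meng, D. Zou, and Y. Cao. Benign overfitting in two-layer ReLU convolutional neural networks for XOR data. ICML, 2024.
- B. Moniri and H. Hassani. On the mechanisms of weak-to-strong generalization: A theoretical perspective. NeurIPS, 2025.
- J. Oh, J. Song, and C. Yun. From linear to nonlinear: Provable weak-to-strong generalization through feature learning. NeurIPS, 2025. arXiv:2510.24812.
- D. Oliveira and E. Paquette. Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044, 2026.
- C. Shin, J. Cooper, and F. Sala. Weak-to-strong generalization through the data-centric lens. ICLR, 2025.
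- E. Sperner. Ein Satz über Untermengen einer endlichen Menge. Math. Z. 27, 1928.
- M. Zeinalpour and A. Najafi. An active-bottleneck mechanism for weak-to-strong generalization. arXiv:2609.33835, 2026.

## A Proof Preliminaries

**Notation.** The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $K$ involve universal constants independent of $C$ and $c_0$. In the appendices, $o(1)$ denotes a quantity tending to zero as $C\to\infty$, uniformly in all other parameters. We write $u=v\pm e$ for $|u-v|\le e$, and $\Delta Y(t)=Y(t+1)-Y(t)$. Set
$$\Lambda_t=\log(1+\kappa ht)\le\min\{\kappa ht,\,2\log T^*\}.$$

Let $g(u)=-\ell'(u)=1/(1+e^u)$. The functions $\log g$, $\log|g'|$ and $\log\ell$ are 1-Lipschitz. The function $g$ is convex on $[0,\infty)$, and $\frac12\min\{1,e^{-u}\}\le g(u)\le\min\{1,e^{-u}\}$.

For training sample $i$ with noise $\xi_i$, define
$$\varepsilon_i=y_i\hat y_i,\quad M_i=\hat y_if_{\rm st}(W,X_i),\quad g_i=g(M_i),\quad R_i(t)=h\sum_{\tau<t}g_i(\tau),\quad S=\sum_iR_i.$$
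The sample is *clean* if $\varepsilon_i=1$ and *flipped* otherwise. It is *regular* if it is clean and contains an easy signal. A *cell* consists of all samples with a given pattern and pseudo-label. A filter is *active* on $x$ if $\langle w_{s,r},x\rangle>0$.

For each of the six signals $v$, let $y_v$ be its class and $c_{iv}\in\{0,1,2\}$ its multiplicity in $X_i$. Put
$$a_v=\frac{\|v\|^2}{\sigma_p^2d},\qquad\theta_v=y_v\psi(v),\qquad G_v=\sum_i\varepsilon_ic_{iv}g_i.$$
Let $n_v=n$ for easy signals and $n_v=np_{\rm b}$ for hard signals. By (C5), $np_{\rm b}a_\nu\le a_vn_v\le\kappa$.

### A.1 Properties of Data Sampling and Model Initialization

**Lemma A.1.** Under Condition 1, the following event $\mathcal E$ has probability at least $1-\delta/2$.

- (E1) $\langle\xi_i,\xi_j\rangle/(\sigma_p^2d)=\mathbf 1[i=j]\pm\gamma$ for all $i,j$, where $\gamma=K\sqrt{\iota/d}$.
- (E2) Every filter has $\|\Pi w_{s,r}(0)\|\le2\sigma_0\sqrt d$, and $|\langle w_{s,r}(0),x\rangle|\le\alpha$ for every signal or training noise vector $x$.
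- (E3) For each such $x$ and each $s$, at least $0.4m$ filters of sign $s$ are initially active on $x$.
- (E4) A cell of probability $\pi$ has size $(1+o(1))n\pi+o(n\min\{p_{\rm e},p_{\rm h}\})$.
- (E5) If $q\le0.1$, every filter is initially active on the noise of at least a quarter of each regular cell.

*Proof.* Gaussian tail bounds and Bernstein's inequality give (E1) and (E2). Hoeffding's inequality gives (E3). For (E4), Bernstein's inequality bounds each deviation by $O(\sqrt{n\pi\iota}+\iota)$, and we apply (C2). For (E5), condition on the filter. A sample of the relevant pattern is both clean and activating with probability at least $1/2-q\ge0.4$, so Chernoff's bound applies. A union bound completes the proof. ∎

On $\mathcal E$ we have $\sum_ic_{iv}\le2n_v$. By (C1), $n\gamma\log T^*\lesssim C^{-1/2}$.

### A.2 Signal-Noise Decomposition

We use the decomposition of Cao et al. (2022). Part (c) below adapts the activation argument of Kou et al. (2023). Define
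$$\rho_{s,r,i}(t)=h\sum_{\tau<t}g_i(\tau)\mathbf 1[\langle w_{s,r}(\tau),\xi_i\rangle>0],\qquad N_i=\frac1m\sum_r\rho_{\hat y_i,r,i}.$$
Both are nondecreasing in $t$ and lie in $[0,R_i]$.

Almost surely, no training preactivation ever equals zero. To see this, fix the data. On each open region of constant activations, the update agrees with an analytic map $W\mapsto W+\frac\eta n\sum_ig(\langle b_i,W\rangle)b_i$ for fixed vectors $b_i$. Its Jacobian determinant tends to $1$ along generic rays, and is therefore nonzero almost everywhere. Preimages of null sets are thus null, so every iterate has a density.

**Lemma A.2.** On $\mathcal E$, the following hold.

(a) If a filter is active on a signal $v$, then $\Delta\langle w_{s,r},v\rangle=sy_va_vhG_v$. If it is inactive on $\mu_y$, its inner product with $\mu_y$ is unchanged. In all cases,
$$|\Delta\langle w_{s,r},v\rangle|\le\omega_v:=2a_vn_vh=o(1).$$

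(b) We have $\langle w_{s,r},\xi_i\rangle=\langle w_{s,r}(0),\xi_i\rangle+s\hat y_i\rho_{s,r,i}\pm\gamma S$, and
$$M_i=\varepsilon_i\sum_vc_{iv}\theta_v+N_i\pm2(\alpha+\gamma S). \tag{5}$$

(c) Suppose $R_i\ge\gamma S$ at all times up to $t$. Then every filter of sign $\hat y_i$ that is initially active on $\xi_i$ stays active up to $t$. At these times, $N_i\ge0.4R_i$ and $\Delta N_i\ge0.4hg_i$.

(d) Let $\varsigma=\sigma_p\max_{s,r}\|\Pi w_{s,r}\|$. Then $\varsigma\lesssim\alpha/\sqrt\iota+\|R\|_2/\sqrt d$. For fresh noise $\xi$, either sign $s$, and $u>0$,
$$\mathbb P[s\psi(\xi)\ge u]\le2e^{-u^2/(4\varsigma^2)}.$$

*Proof.* Part (a) follows from the gradient formula and orthogonality. A filter inactive on a hard signal $v$ is active on $-v$, so the step bound also holds in that case. The gradient formula further gives
$$\Pi w_{s,r}=\Pi w_{s,r}(0)+\frac{s}{\sigma_p^2d}\sum_j\hat y_j\rho_{s,r,j}\xi_j.$$
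Together with (E1), this proves the first identity in (b). Equation (5) follows because $\sigma$ is 1-Lipschitz.

For (c), as long as the filter has been active we have $\rho_{\hat y_i,r,i}=R_i$. Part (b) then keeps it active, and (E3) gives the two bounds.

For (d), the noise Gram matrix has operator norm at most $2\sigma_p^2d$, which bounds $\varsigma$. Let $F_s=\frac1m\sum_r\sigma(\langle w_{s,r},\xi\rangle)\ge s\psi(\xi)$. Jensen's inequality gives $\mathbb E\exp(F_s^2/(4\varsigma^2))\le\sqrt2$. Now apply Markov's inequality. ∎

### A.3 Technical Lemma

Parts (a) and (b) are standard recursion bounds; compare Meng et al. (2024).

**Lemma A.3.** Let $Y(0)=0$, and suppose each hypothesis below holds at all times before $t$.

(a) If $\Delta Y\ge\beta e^{-kY}$ with $\beta,k>0$, then $Y(t)\ge k^{-1}\log(1+k\beta t)$.

(b) If $\Delta Y\le\beta\min\{1,e^{B-Y}\}$ with $0<\beta\le1$ and $B\ge0$, then $Y(t)\le B+\log(1+2\beta t)$.

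(c) On $\mathcal E$, if $R_i>kR_j$ implies $g_i\le kg_j$, then $R_i(t)\le(k+3)R_j(t)$.

*Proof.* In (a), $e^{kY}$ increases by at least $k\beta$ per step. In (b), $e^{\max\{Y-B,0\}}$ increases by at most $2\beta$ per step. In (c), induction gives $R_i-kR_j\le h$, while $R_j(t)\ge hg_j(0)\ge h/3$ for $t\ge1$. ∎

## B Proof of Theorem 1

Work on $\mathcal E$. Put $\varphi=q+p_{\rm h}/p_{\rm b}$ and fix $T\le T^*$ with $\varphi\kappa_T\le c_0$. Define
$$\Gamma_v=\sum_{i\text{ regular}}c_{iv}R_i,\qquad \bar R_t=\Lambda_t/\kappa.$$
By (E4), only $O(\varphi n_v)$ irregular samples contain $v$.

### B.1 Preserved Properties during Training

**Lemma B.1.** If $c_0$ is small enough, the following hold for all $t\le T$ and all signals $v$.

- (P1) $\gamma S\le\min\{0.01,\min_iR_i\}$.
- (P2) $\sum_{i\text{ irregular}}c_{iv}R_i\le0.1\,\Gamma_v$.
- (P3) $R_i\le6R_j$ whenever $i,j$ are in the same cell.
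- (P4) $\Gamma_v\gtrsim n_v\bar R_t$, $\ a_v\Gamma_v\lesssim\Lambda_t$, $\ \max_iR_i\lesssim\kappa_t\bar R_t$, and $S\lesssim n\bar R_t$.

*Proof.* All statements hold at time zero. Assume (P1) and (P2) before time $t$. We derive (P3) and (P4) up to time $t$, with universal constants, and then recover (P1) and (P2) at time $t$.

*Step 1: margins.* Before time $t$, Lemma A.2 gives
$$M_i=\varepsilon_i\sum_vc_{iv}\theta_v+N_i\pm0.03,\qquad0.4R_i\le N_i\le R_i. \tag{6}$$
By (P2), $\sum_i\varepsilon_ic_{iv}R_i\ge0.9\Gamma_v\ge0$ at all these times. Hence a filter of sign $y_v$ that starts active on $v$ stays active, with inner product at least $0.9a_v\Gamma_v$.

For any filter, $\sigma(\langle w_{s,r},v\rangle-\omega_v)$ can change only when the filter is active on $v$. Its total increase is therefore at most $1.1a_v\Gamma_v$ if $s=y_v$. If $s=-y_v$, only flipped samples can increase it, so the total increase is at most $0.1a_v\Gamma_v$. Using (E2) and (E3),
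$$\tfrac14a_v\Gamma_v-\alpha-\omega_v\le\theta_v\le1.1a_v\Gamma_v+\alpha+\omega_v. \tag{7}$$

*Step 2: comparisons.* Suppose $i,j$ share a cell and $R_i>3R_j$. Then $N_i\ge N_j$, so (6) gives $g_i\le3g_j$. Lemma A.3(c) proves (P3).

Fix $y$. Let $R_{\rm e},R_+,R_-$ be the means of $R_i$ over the regular cells with patterns $(\mu_y,\mu_y)$, $(\mu_y,\nu_y)$ and $(\mu_y,-\nu_y)$. By (E4),
$$\Gamma_{\pm\nu_y}\asymp np_{\rm b}R_\pm,\qquad\Gamma_{\mu_y}\asymp n\big(p_{\rm e}R_{\rm e}+p_{\rm b}R_++p_{\rm b}R_-\big).$$
Take $i$ in the $+$ cell and $j$ in the $-$ cell. If $R_i>KR_j$ for a large universal $K$, then (P3) gives $\Gamma_{\nu_y}\ge5\Gamma_{-\nu_y}$. By (7), $\theta_{\nu_y}\ge\theta_{-\nu_y}-o(1)$, and (6) gives $g_i\le Kg_j$. Lemma A.3(c) and symmetry yield $R_+\asymp R_-$.

Next take $i$ in the easy-only cell and $j$ in the $+$ cell. If $R_i>3R_j$, then $\Gamma_{\mu_y}\gtrsim nR_+$, since $p_{\rm e}+p_{\rm b}\ge1/2$. By (C5) and (7), $\theta_{\mu_y}\ge\theta_{\nu_y}-o(1)$, so $g_i\le3g_j$. Thus $R_{\rm e}\lesssim R_+$.

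*Step 3: lower bounds.* By Step 2, a regular both-signal sample satisfies $M_j\le1+K\kappa R_j$. Lemma A.3(a) gives $R_j\gtrsim\bar R_t$. This proves the lower bound on $\Gamma_v$ for hard signals, and for easy signals when $p_{\rm b}\ge1/4$.

If $p_{\rm b}<1/4$, then $p_{\rm e}\ge1/4$. Every regular easy-only sample of class $y$ then has $M_i\le1+K\kappa\Gamma_{\mu_y}/n$. Applying Lemma A.3(a) to $\Gamma_{\mu_y}/n$ gives the remaining case.

*Step 4: upper bounds.* A regular sample containing $v$ has $M_i\ge a_v\Gamma_v/4-1$. Lemma A.3(b), with $Y=a_v\Gamma_v/4$, $\beta=2\kappa h$ and $B=0$, gives $a_v\Gamma_v\lesssim\Lambda_t$.

Every sample therefore has $M_i\ge0.4R_i-K\Lambda_t-1$. A second application, with $Y=0.4R_i$, $\beta=2h$ and $B=K\Lambda_t$, gives
$$R_i\lesssim\min\{ht,\Lambda_t\}\lesssim\kappa_t\bar R_t.$$
For the last inequality, $\kappa_t=\kappa$ when $ht\ge1$. Otherwise, put $u=\kappa ht$ and use $u\le(1+u)\log(1+u)\le2\kappa_t\Lambda_t$.

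It follows that $\Gamma_{\mu_y}\lesssim\min\{n,1/a_\mu\}\Lambda_t\lesssim n\bar R_t$. Irregular samples contribute $O(\varphi\kappa_tn\bar R_t)$ to $S$. This completes (P4).

*Step 5: closing the induction.* The sum in (P2) is $O(\varphi\kappa_tn_v\bar R_t)=O(c_0\Gamma_v)$, which proves (P2) for small $c_0$. For (P1),
$$\gamma S\lesssim n\gamma\Lambda_t/\kappa=o(1)\min\{ht,1/\kappa\}.$$
At times $\tau<t$ with $\kappa h\tau\le1$, all margins are $O(1)$. Hence every $R_i(t)\gtrsim\min\{ht,1/\kappa\}$, and (P1) follows. ∎

In particular, (6) and (7) hold up to time $T$.

### B.2 Convergence of Training Loss

Suppose $1/h\le t\le T$, so that $\varphi\kappa\le c_0$. Filters may cross the kink of the ReLU, so we prove descent for a surrogate loss.

Define $\tilde\theta_v$ as $\theta_v$ with each $\sigma(\langle w_{s,r},v\rangle)$ replaced by $\sigma(\langle w_{s,r},v\rangle-\omega_v)$. An inactive filter contributes zero both before and after a step. Lemma A.2(a) thus gives
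$$\Delta\tilde\theta_v=k_va_vhG_v\qquad\text{for some time-dependent }k_v\in[0,2].$$
Set
$$\tilde M_i=\varepsilon_i\sum_vc_{iv}\tilde\theta_v+N_i,\qquad\tilde g_i=g(\tilde M_i),\qquad\tilde L=\frac1n\sum_i\ell(\tilde M_i).$$
Then $\tilde M_i=M_i\pm0.04$, $\tilde g_i=(1\pm0.05)g_i$, and $\tilde L\asymp L$.

Let $\tilde G_v=\sum_i\varepsilon_ic_{iv}\tilde g_i$ and $G_v^-=\sum_{i\text{ flipped}}c_{iv}g_i$. Since $|\tilde G_v-G_v|\le0.05(|G_v|+2G_v^-)$, we have $\tilde G_vG_v\ge0.9G_v^2-(G_v^-)^2$. With Lemma A.2(c), this gives
$$\sum_i\tilde g_i\Delta\tilde M_i\ge0.38h\sum_ig_i^2+h\sum_vk_va_v\big(0.9G_v^2-(G_v^-)^2\big).$$
Cauchy–Schwarz gives $a_v(G_v^-)^2\lesssim\varphi\kappa\sum_ig_i^2$. Also,
$$\sum_i(\Delta\tilde M_i)^2\lesssim\kappa h\Big(h\sum_ig_i^2+h\sum_vk_va_vG_v^2\Big).$$
Since $\ell''\le1/4$ and both $c_0$ and $\kappa h$ are small, Taylor's theorem yields
$$\Delta\tilde L\le-hD/4,\qquad D=\frac1n\sum_ig_i^2. \tag{8}$$

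All margins up to time $t$ are at least $-O(\Lambda_t)$. Separating positive and negative margins gives
$$\tilde L\lesssim\frac{\Lambda_t}{n}\sum_ig_i\qquad\text{and}\qquad\tilde L\lesssim\sqrt D+\Lambda_tD.$$
The first bound, the monotonicity of $\tilde L$, and (P4) imply
$$\tilde L(\lfloor t/2\rfloor)\lesssim\frac{\Lambda_tS(t)}{nht}\lesssim\frac{\Lambda_t^2}{\kappa ht}\lesssim\frac1{\Lambda_t}.$$
The second bound then gives $D\gtrsim\tilde L^2$ on $[\lfloor t/2\rfloor,t]$. By (8), $1/\tilde L$ increases by at least a constant multiple of $h$ per step on this interval. Hence $L(t)\lesssim1/(ht)$.

### B.3 Test Error

Let $1/(\kappa h)\le t\le T$, so that $\bar R_t\gtrsim1/\kappa$. By (C3) and (C4), $\alpha+\omega_v=o(a_vn_v\bar R_t)$. Thus (7) and (P4) give
$$a_vn_v\bar R_t\lesssim\theta_v\lesssim\kappa_ta_vn_v\bar R_t. \tag{9}$$

**Upper bound.** We have $\|R\|_2^2\le S\max_iR_i\lesssim n\kappa_t\bar R_t^2$. Lemma A.2(d) and (C3) give $\varsigma\lesssim\bar R_t\sqrt{n\kappa_t/d}$. All $\theta_v$ are positive, so a test sample containing $v$ is misclassified only if $-y\psi(\xi)>\theta_v$. This has probability at most
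$$2\exp\Big(-\frac{a_v^2n_v^2d}{Kn\kappa_t}\Big).$$
Choosing $v=\mu_y$ whenever an easy signal is present proves (2).

**Lower bound.** As in Kou et al. (2023) and OSY, we move the test noise along a sum of training noise vectors. We then use monotonicity in this direction. Let $\zeta=\sum_i\hat y_i\xi_i$, so $\|\zeta\|^2\le2n\sigma_p^2d$. For every filter, Lemma A.2(b) gives
$$s\langle w_{s,r},\zeta\rangle\ge\sum_i\rho_{s,r,i}-n(\alpha+\gamma S)\gtrsim n\bar R_t.$$
Indeed, (E5), (P3) and Lemma A.2(c) give $\sum_i\rho_{s,r,i}\gtrsim\Gamma_{\mu_s}$, while $\alpha+\gamma S=o(\bar R_t)$.

Write $\xi=\xi'+\sigma_pZ\zeta/\|\zeta\|$, where $Z$ is standard normal and independent of $\xi'$. The function $Z\mapsto\psi(\xi)$ is nondecreasing. Wherever at least $m$ of the $2m$ filters are active, its slope is at least some $\vartheta\asymp\bar R_t\sqrt{n/d}$. By the symmetry $\xi\mapsto-\xi$, this activation event has probability at least $1/2$.

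Given $\xi'$, the values of $Z$ for which this event holds and $|\psi(\xi)|\le u$ have Lebesgue measure at most $2u/\vartheta$. Therefore
$$\mathbb P[|\psi(\xi)|>u]\ge\tfrac12-u/\vartheta.$$
Take $u=2\max_{v\text{ hard}}\theta_v$. The label is uniform and independent of $\xi$, so the error on hard-only data is at least
$$\mathbb P[y\psi(\xi)<-u]\ge\frac14-\frac{u}{2\vartheta}.$$
By (9), $u/\vartheta\lesssim\kappa_ta_\nu p_{\rm b}\sqrt{nd}$. This proves statement 3. ∎

## C Proof of Theorem 2

In this appendix, indices refer to the weak model's training set. Put $n'=n_{\rm wk}$, $h'=\eta_{\rm wk}\sigma_p^2d/n'=o(1)$, and
$$z_i=\frac{y_i}{\sigma_p\sqrt d}\sum_{x\in X_i}x,\qquad H_{ij}=\langle z_i,z_j\rangle-\mathbf 1[i=j].$$
Gradient descent takes the form
$$w=\frac1{\sigma_p\sqrt d}\sum_iR_iz_i,\qquad M=R+HR,\qquad\Delta R_i=h'g(M_i),\qquad R(0)=0.$$

Condition on the labels, noise vectors and sample categories. With probability at least $1-\delta$, the analogue of (E1) holds, and each class has $\asymp n'p_{\rm b}$ both-signal samples and $\asymp n'$ samples with an easy signal. Each assignment of signs to the hard signals now defines a run. In every run, the absolute row and column sums of $H$ are
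$$O\big(n'a_\mu+n'\sqrt{\iota_{\rm wk}/d}\big)=o(1/\log T^*).$$

### C.1 Preserved Properties during Training

Induction using Lemma A.3(b) gives $R_i\le3\log T^*$ and $M_i=R_i+o(1)$.

Compare two coordinates, from the same run or from different runs. If their difference is at least $0.01$, the next step cannot increase it. All coordinates therefore stay within $0.02$ of each other, and all margins stay within $0.03$. Their increments then agree within a factor $e^{0.03}$. Consequently, there is $R_*>0$, independent of the signs, such that
$$R_*\le R_i(T_{\rm wk})\le1.04R_*\qquad\text{for every }i\text{ and every run}.$$

Fix $y$, and let $\zeta_i\in\{0,\pm1,\pm2\}$ be the total coefficient of $\nu_y$ in $X_i$. At time $T_{\rm wk}$,
$$P:=y\langle w,\nu_y\rangle=a_\nu\sum_i\zeta_iR_i,\qquad y\langle w,\mu_y\rangle\gtrsim a_\mu n'R_*,\qquad0<\sigma_p\|\Pi w\|\lesssim R_*\sqrt{n'/d}.$$
Since $|P|\lesssim a_\nu n'R_*$ and $a_\mu\ge Ca_\nu$, the second requirement of Definition 2 holds.

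### C.2 Anti-Concentration

Change one both-signal sign $\zeta_j$ from $-1$ to $1$, and mark the new run with a superscript $+$. Put $D=R^+-R$. The mean value theorem gives
$$\Delta D_i=-h'\beta_i\big(D+H^+D+(H^+-H)R\big)_i .$$
At each time, all $\beta_i$ lie in some interval $[\beta,2\beta]$ with $0<\beta\le1/4$, because the margins are within $0.03$ of each other.

The matrix $H^+-H$ is supported on row and column $j$, with entries $O(a_\nu)$. Hence, for $t<T_{\rm wk}$,
$$\|D(t+1)\|_1\le(1-h'\beta/2)\|D(t)\|_1+Kh'\beta\,n'a_\nu R_*.$$
Induction gives $\|D\|_1\lesssim n'a_\nu R_*=o(R_*)$. Therefore
$$P^+-P=a_\nu\Big(2R_j+\sum_i\zeta_i^+D_i\Big)\ge a_\nu R_*.$$

Fix all signs except those of the $k\asymp n'p_{\rm b}$ both-signal samples of class $y$. The assignments for which $P$ lies in a given half-open interval of length $a_\nu R_*$ form an antichain in $\{\pm1\}^k$. By Sperner's theorem (1928), an antichain has at most $\binom{k}{\lfloor k/2\rfloor}$ elements. Its probability is thus $O(k^{-1/2})$.

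The first requirement of Definition 2 can fail only if $|P|\lesssim R_*\sqrt{n'\iota/d}$. This range is covered by $O(1+a_\nu^{-1}\sqrt{n'\iota/d})$ such intervals. A union bound over the intervals and the two classes gives (3). ∎

## D Proof of Theorem 3

With probability at least $1-\delta$, the event $\mathcal E$ holds and the teacher labels every non-mixed training sample according to its signal part alone. We work on this event.

Fix $y$ and write $\nu=\nu_y$. Set
$$n_0=\frac{np_{\rm h}}8,\qquad h_\nu=a_\nu n_0h,\qquad\varrho=\frac{a_\mu}{a_\nu}\ge C\lambda,\qquad b=10^{-3},\qquad t_1=\lceil b/h_\nu\rceil.$$
Every time in Theorem 3 is at least $t_1$. The following cells contain $\pm\nu$. Each symbol denotes $n_0^{-1}\sum g_i$ over its cell.

| Symbol | Pattern | Label |
|---|---|---|
| $A$ | $(\nu,\nu)$ | clean |
| $Z$ | $(-\nu,-\nu)$ | flipped |
| $U$ | $(\nu,-\nu)$ | clean |
| $V$ | $(\nu,-\nu)$ | flipped |
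| $B_\pm$ | $(\mu_y,\pm\nu)$ | clean |

By (E4), each of the first four cells has size $(1+o(1))n_0$. Let $u_{s,r}=sy\langle w_{s,r},\nu\rangle$. Lemma A.2(a) gives
$$\Delta u_{s,r}=\begin{cases}h_\nu(2A+U-V+B_+),&\langle w_{s,r},\nu\rangle>0,\\ h_\nu(2Z-U+V-B_-),&\langle w_{s,r},\nu\rangle<0.\end{cases} \tag{10}$$
Each step has size $o(1)$. Define
$$x=\frac1m\sum_ru_{y,r},\qquad z=\frac1m\sum_ru_{-y,r},\qquad\Theta_t=\max_{\tau\le t,\,s,\,r}|u_{s,r}(\tau)|,$$
$$I(t)=h_\nu\sum_{\tau<t}(B_++B_-),\qquad J(t)=h_\nu\sum_{\tau<t}(A+Z).$$

We prove the following properties by induction on $t\le T^*$, simultaneously for both classes.

- (Q1) $\gamma S(t)\le C^{-1/4}$.
- (Q2) If $t\ge t_1$, then $x,z\ge b/2$. Moreover, $u_{y,r}=x\pm0.02b$ and $u_{-y,r}=z\pm0.02b$ for all $r$.

Assume both up to time $t$. The error in (5) is then $o(1)$ at these times.

### D.1 Analyzing the Early Phase

No sample containing $\mu_y$ is flipped. Thus the filters of sign $y$ that start active on $\mu_y$ stay active, and the inner products of opposite filters with $\mu_y$ never increase. It follows that
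$$\theta_{\mu_y}=\hat\theta\pm\alpha,\qquad\hat\theta=ka_\mu\sum_ic_{i\mu_y}R_i,$$
where $k\in[0.4,1]$ is constant in time.

Every sample containing $\mu_y$ has margin at least $\hat\theta-\Theta_t-1$. Lemma A.3(b) gives
$$\hat\theta(t)\lesssim1+\Lambda_t+\Theta_t,\qquad I(t)\lesssim\hat\theta(t)/\varrho. \tag{11}$$
By Condition 2, $\kappa ht\asymp na_\mu ht=8\varrho h_\nu t/p_{\rm h}$. Since $\varrho\ge C\lambda$,
$$(1+\Lambda_t)/\varrho=o(1)\big(1+\log(1+h_\nu t)\big). \tag{12}$$

Consider times $\tau\le\min\{t,t_1\}$. Equation (10) gives $\Theta_\tau\le\alpha+I(\tau)+4h_\nu\tau$. With (11) and (12), this yields $I=o(1)$ and $\Theta_\tau\le4b+o(1)$. Also, $N_i\le ht_1=o(1)$ by Condition 2.

All hard-only margins are therefore at most $8b+o(1)$ in absolute value. Hence $A,Z,U,V=\frac12\pm(2b+o(1))$, and both $2A+U-V$ and $2Z-U+V$ equal $1\pm(8b+o(1))$. Once the induction reaches $t_1-1$, summing (10) gives
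$$u_{s,r}(t_1)=(1\pm0.01)b\ \text{ for every filter},\qquad J(t_1)=(1\pm0.01)b. \tag{13}$$
This proves (Q2) at $t_1$. Property (Q1) holds up to $t_1$ because $S\le nht_1\le n$.

### D.2 Preserved Properties in the Late Phase

Now let $t\ge t_1$ and write $\Lambda=\Lambda_t$. By (Q2), on $[t_1,t]$ we have $\theta_\nu=x$, $\theta_{-\nu}=-z$, and
$$\Delta x=h_\nu(2A+U-V+B_+),\qquad\Delta z=h_\nu(2Z-U+V-B_-). \tag{14}$$
The signal parts of the margins in the cells $A,Z,U,V$ are $2x$, $2z$, $x-z$ and $z-x$, respectively. By (13) and (14),
$$x+z=2J\pm(I+0.04b). \tag{15}$$

*Step 1: upper bounds.* Whenever $x-z\ge\Lambda$, we have $A,U\lesssim e^{-\Lambda}$. Since $h_\nu t\le e^\Lambda$, the total contribution of $A$ and $U$ to (14) over such times is $O(1)$. Summing from the last time at which $x-z<\Lambda$ gives $x-z\le\Lambda+I(t)+O(1)$. The same argument with $Z,V$ gives $z-x\le\Lambda+O(1)$.

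Whenever $x+z\ge2\Lambda+\max_{[t_1,t]}|x-z|$, both $x$ and $z$ are at least $\Lambda$, so $A,Z\lesssim e^{-\Lambda}$. Summing from the last crossing again gives $x+z\lesssim\Lambda+I(t)$ on $[t_1,t]$. Thus $\Theta_t\lesssim\Lambda+I(t)$. Because $\varrho$ is large, (11) and (15) imply
$$\Theta_t,\ \hat\theta(t),\ J(t)\lesssim\Lambda,\qquad I(t)\lesssim\Lambda/\varrho. \tag{16}$$

*Step 2: equal-sign samples dominate.* Put $\beta=2/(a_\nu n_0)\lesssim1/(C\lambda)$. The sum of $R_i$ over the two equal-sign cells is $J/a_\nu$. Its mean over either cell is therefore at most $\beta J$. By (5), $N_i\le R_i$ and Jensen's inequality,
$$A\ge(1-o(1))e^{-2x}g(\beta J),\qquad Z\ge(1-o(1))e^{-2z}g(\beta J). \tag{17}$$
Together with (15), this gives $\Delta(I+J)\gtrsim h_\nu e^{-5(I+J)}$ on $[t_1,t]$. The same bound holds before $t_1$, where $A\ge0.4$.

Lemma A.3(a) yields $I+J\gtrsim\log(1+h_\nu t)$. By (12) and (16), $I=o(1)(1+I+J)$. Since $J\ge0.99b$, we obtain $I=o(J)$. Equation (15) now gives, at time $t$,
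$$x+z\ge J. \tag{18}$$

*Step 3: preserving (Q2).* Suppose $z(t)\le b$. Then $x-z\ge J-2b$ by (18). Using (5), (17) and $\beta\le1$,
$$Z\ge0.99\,g(\beta J),\qquad U\le1.01\,g(J)\le1.01\,g(\beta J).$$

We next bound $B_-$. Its samples have margins $\hat\theta+\theta_{-\nu}+N_i+o(1)$, where $\hat\theta$ and $N_i$ are nondecreasing. At all earlier times $\theta_{-\nu}\le1$, whereas $\theta_{-\nu}(t)\ge-b$. Hence
$$B_-(t)\lesssim\min_{\tau<t}B_-(\tau)\le\frac{I(t)}{h_\nu t}\lesssim\frac{\Lambda e^{-\Lambda}}{p_{\rm h}}. \tag{19}$$
By (16),
$$\frac{B_-(t)}{g(\beta J)}\lesssim\frac{\Lambda}{p_{\rm h}}\exp\Big(-\Lambda+\frac{K\Lambda}{C\lambda}\Big).$$
We have $\Lambda\ge\Lambda^0:=\log(8bC\lambda/p_{\rm h})$, and the right side is decreasing on this range. Since $\Lambda^0\lesssim\lambda\log C$, its value at $\Lambda^0$ is $O(\log C/C)$.

Thus $2Z-U-B_->0$, and (14) gives $\Delta z>0$. Similarly, $x(t)\le b$ implies $A\ge0.99g(\beta J)$ and $V\le1.01g(\beta J)$, so $\Delta x>0$.

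Steps have size $o(1)$, so $x,z\ge b/2$ at time $t+1$. Filters of the same sign receive identical increments in (10), which preserves their distances from their mean. This proves (Q2) at $t+1$.

*Step 4: the both-signal gradient stays small.* We claim that $B:=B_++B_-\le0.2$ on $[t_1,t]$. Let $\tilde B=(1+o(1))B$ be the same sum with the margins replaced by $\hat\theta+\theta_{\pm\nu}+N_i$. Since $|\theta_{\pm\nu}|\le1$ up to $t_1$, the argument for (19) gives $B(t_1)\lesssim I(t_1)/(h_\nu t_1)=o(1)$.

If $\tilde B\ge0.1$, then
$$\Delta\hat\theta\ge0.4\varrho h_\nu B\ge h_\nu(B+4)\ge\max\{|\Delta x|,|\Delta z|\},$$
so $\tilde B$ does not increase. Otherwise it grows by a factor of at most $1+o(1)$. The claim follows.

*Step 5: preserving (Q1).* Consider $\tau\in[t_1,t]$ with $h\tau\le1$, so that all $N_i\le1$. If $x-z\ge5$, then $A,U\le0.01$ and $V\ge0.9$. Step 4 and (14) show that $x-z$ decreases. If $x-z\le-5$, then $Z,V\le0.01$ and $U\ge0.9$, so it increases. Hence $|x-z|\le6$ at these times.

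Together with Section D.1, this shows that every mixed sample has $R_i(\tau)\gtrsim\min\{h\tau,1\}$ for all $\tau\le t$. Meanwhile,
$$\gamma S(\tau)\le\min\{n\gamma h\tau,\,C^{-1/4}\}=o(1)\min\{h\tau,1\}.$$
Lemma A.2(c) therefore applies to the mixed samples. By (16), their margins are at least $0.4R_i-O(\Lambda)$, and Lemma A.3(b) gives $R_i(t)\lesssim\Lambda$.

The remaining samples of class $y$ contribute $O(\hat\theta/a_\mu+J/a_\nu)=O(n\Lambda)$ to $S$. Summing over both classes,
$$S(t)\lesssim n\Lambda_t. \tag{20}$$
Hence $\gamma S(t+1)\le\gamma(S(t)+nh)\lesssim C^{-1/2}$. This proves (Q1) at $t+1$ and completes the induction.

### D.3 Training Loss and Test Error

Let $t\in[t_1,T^*]$. All margins up to time $t$ are at least $-O(\Lambda_t)$, so $\ell(M_i)\lesssim\Lambda_tg_i$. By (20),
$$\frac1t\sum_{\tau<t}L(\tau)\lesssim\frac{\Lambda_tS(t)}{nht}\lesssim\frac{\Lambda_t^2}{ht}.$$

Lemma A.2(d), (20), (C1) and (C3) give $\varsigma\lesssim\alpha/\sqrt\iota+S/\sqrt d=o(\iota^{-1/2})$. Thus $\mathbb P[|\psi(\xi)|\ge b]\le\delta/n$ for fresh noise.

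By (Q2), the signal part of $yf_{\rm st}$ is $2x\ge b$ on $(\nu_y,\nu_y)$ and $-2z\le-b$ on $(-\nu_y,-\nu_y)$. This proves the stated predictions. The latter patterns have total probability $p_{\rm h}/4$ over the two classes, which gives (4). ∎
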